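# ON THE EXACT COMPLEXITY OF THE MINIMUM VOLUME COVERING ELLIPSOID OF A FEW ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the minimum volume covering ellipsoid of $m$ ellipsoids in $\mathbb R^n$ can be recognized exactly in polynomial time when $m$ is fixed and $n$ is part of the input. For concentric ellipsoids, the picture changes between $m=3$ and $m=4$. For three concentric ellipsoids, we give an explicit optimality criterion that can be tested in polynomial time. For four concentric ellipsoids with rational data, both recognizing the optimal ellipsoid and comparing its volume with a threshold are equivalent to general semidefinite feasibility under polynomial-time many-one reductions. For real data in the real number model, recognition for five concentric ellipsoids is equivalent to semidefinite feasibility with a given trace bound. Finally, volume comparison for three concentric ellipsoids is already as hard as rational semidefinite feasibility if the reduction may use unit-cost arithmetic.

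**Key words.** minimum volume covering ellipsoids, Löwner ellipsoids, semidefinite feasibility, polynomial-time reductions

**AMS subject classifications.** 90C22, 90C60, 52A20

## 1. Introduction

Let $\mathcal S$ be the convex hull of full-dimensional ellipsoids $\mathcal E_1,\dots,\mathcal E_m\subset\mathbb R^n$, and let $\mathrm{MVCE}(\mathcal S)$ be its minimum volume covering ellipsoid. This ellipsoid can be approximated by interior-point methods [19], or by the first-order algorithm of Yıldırım [20], which extends the algorithms of [11, 12] for points.

The analysis in [20] uses a theorem of Porkolab and Khachiyan [13]: semidefinite programs with a fixed number of linear constraints can be solved exactly in polynomial time. Without that restriction, the complexity of exact semidefinite feasibility is a long-standing open problem [14, 18]. The covering problem has one matrix inequality for each ellipsoid, and for two concentric ellipsoids it is an eigenvalue problem. This suggests a question. *Does fixing the number of ellipsoids make the exact problem easy, as fixing the number of constraints does in semidefinite programming?*

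Let $v(\mathcal S):=(\operatorname{vol}\mathrm{MVCE}(\mathcal S)/\eta)^2$, where $\eta$ is the volume of the unit ball. We study two decision problems.

- **(OPT)** Given $\mathcal E_1,\dots,\mathcal E_m$ and an ellipsoid $\mathcal E$, decide whether $\mathcal E=\mathrm{MVCE}(\mathcal S)$.
- **(VOL)** Given $\mathcal E_1,\dots,\mathcal E_m$ and $\nu>0$, decide whether $v(\mathcal S)\ge\nu$.

We write (OPT$_m$) and (VOL$_m$) for the special cases in which $m$ is fixed and all ellipsoids are centered at the origin. The dimension $n$ is always part of the input. We prove the following.

1. (OPT$_3$) is solvable in polynomial time, both in the Turing model and in the real number model (Theorem 3.1 and Corollary 3.2).
2. In the Turing model, (OPT$_4$) and (VOL$_4$) are equivalent to general semidefinite feasibility, and so are (OPT) and (VOL) (Theorem 4.4). Thus four concentric ellipsoids are as hard as any number of arbitrary ones.
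3. In the real number model, (OPT$_5$) is equivalent to semidefinite feasibility with a given trace bound (Theorem 5.1).
4. Rational semidefinite feasibility reduces to (VOL$_3$) by polynomially many unit-cost arithmetic operations (Corollary 6.2). The numbers produced by this reduction may have exponentially many digits.

By the first result, (OPT$_4$) cannot be replaced by (OPT$_3$) in the second unless semidefinite feasibility is in P.

We know of no earlier hardness result for covering a fixed number of ellipsoids. The closest work concerns other semidefinite programs. Tarasov and Vyalyi [18] reduce the comparison of numbers given by arithmetic circuits to semidefinite feasibility. Bhardwaj, Chen, and Narayanan [4] encode semidefinite feasibility in questions about the optimal solutions of the Max-Cut relaxation. The preprocessing in our Lemma 2.4 is of the kind used in those papers. In spirit, our second result resembles Itai's theorem [8] that two-commodity flow is as hard as linear programming.

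Our constructions borrow from the theory of subspace arrangements the idea that four subspaces can encode a linear operator [7] and five can encode an arbitrary algebra [5]. The optimality condition for concentric ellipsoids also occurs in quantum information theory, where it is called antidistinguishability. Caves, Fuchs, and Schack [6] characterized it for three rank-one matrices. Johnston, Russo, and Sikora [10] restated it, for any number of rank-one matrices, in terms of a Gram matrix. Theorem 3.1 extends the characterization of [6] to arbitrary ranks. Its proof combines a block version of the restatement in [10] with an argument in the manner of Ando's theorem on the numerical radius [1] and Rantzer's proof of the Kalman–Yakubovich–Popov lemma [15].

Section 2 collects optimality conditions and the reductions to semidefinite feasibility. Sections 3, 4, and 5 treat three, four, and five ellipsoids. Section 6 returns to three ellipsoids and studies the volume. Section 7 lists some remaining questions.

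### 1.1. Notation

The space of real symmetric $n\times n$ matrices is $\mathbb S^n$, with inner product $A\bullet B=\operatorname{trace}(AB)$ and semidefinite order $\succeq$. For a vector or matrix $A$, we let $|A|$ be the sum of the absolute values of its entries. This quantity bounds the Frobenius and spectral norms. $\operatorname{Diag}$ forms a diagonal or block diagonal matrix. For $Q\succ0$, we put
$$\mathcal E(Q,c):=\{x:(x-c)^TQ(x-c)\le1\},\qquad \mathcal E(Q):=\mathcal E(Q,0).$$

In the Turing model, data are rational and we count bit operations. In the real number model, we count arithmetic operations and comparisons on reals. A reduction is a polynomial-time many-one reduction in the stated model, and two problems are equivalent if each reduces to the other.

## 2. Preliminaries

If $\mathrm{MVCE}(\mathcal S)=\mathcal E(Q,c)$, then $v(\mathcal S)=1/\det Q$. Also, $\mathcal E(Q')\subseteq\mathcal E(Q)$ if and only if $Q\preceq Q'$.

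**THEOREM 2.1** (John [9]). *The ellipsoid $\mathrm{MVCE}(\mathcal S)=\mathcal E(Q,c)$ exists and is unique. There is a finitely supported probability distribution on $\mathcal S\cap\partial\mathcal E(Q,c)$ with mean $c$ and covariance matrix $(nQ)^{-1}$.*

The points of this distribution are extreme points of $\mathcal S$, so each lies in some $\mathcal E_i$. By uniqueness, $c=0$ if all $\mathcal E_i$ are centered at the origin. In that case, John's condition takes the following standard form.

**LEMMA 2.2.** *Let $Q\succ0$ and $\mathcal E_i=\mathcal E(Q+R_i)$, where $R_i\succeq0$. Then $\mathcal E(Q)=\mathrm{MVCE}(\mathcal S)$ if and only if there are matrices $X_i$ with*
$$Q^{-1}=X_1+\dots+X_m,\qquad X_i\succeq0,\qquad R_iX_i=0.\tag{1}$$

*Proof.* A point $x\in\mathcal E_i\cap\partial\mathcal E(Q)$ satisfies $x^TR_ix\le0$, and hence $R_ix=0$. Grouping the points in Theorem 2.1 by ellipsoid gives (1). Conversely, suppose that (1) holds and $\mathcal E(Q')\supseteq\mathcal S$. Then $Q'\bullet Q^{-1}\le\sum_i(Q+R_i)\bullet X_i=n$. The arithmetic-geometric mean inequality gives $\det Q'\le\det Q$. □

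Given $C\succ0$ in $\mathbb S^n$ and matrices $V_1,\dots,V_m$ with $n$ rows, let $Q:=C^{-1}$, and let $R_i$ be the orthogonal projector onto $\operatorname{range}(V_i)^\perp$. By Lemma 2.2, the feasibility of
$$C=\sum_{i=1}^mV_iX_iV_i^T,\qquad X_i\succeq0,\tag{2}$$
reduces to (OPT$_m$) in both models.

### 2.1. Semidefinite feasibility

We use three feasibility problems.

- **(SDF)** Given $B_0,\dots,B_\kappa\in\mathbb S^p$, is there $y$ with $B_0+\sum_l y_lB_l\succeq0$?
- **(HF)** Given $A_1,\dots,A_\kappa\in\mathbb S^p$, is there $Y\succeq0$ with $I\bullet Y=1$ and $A_l\bullet Y=0$ for all $l$?
- **(SF)** Given $A_1,\dots,A_\kappa\in\mathbb S^p$, is there $y$ with $\sum_ly_lA_l\succ0$?

Every system of linear matrix inequalities and linear equations can be written in the form (SDF). Problem (HF) asks whether a given subspace contains a nonzero positive semidefinite matrix. After slack variables are added and the system is homogenized, this covers every system of linear constraints on $Y\succeq0$ that includes a bound on $I\bullet Y$. By the separation theorem, exactly one of (HF) and (SF) is feasible for given data.

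**THEOREM 2.3.** (i) (Ramana [14]) *From a rational instance of* (SDF), *one can construct in polynomial time another one that is feasible if and only if the first is infeasible.*

(ii) (Porkolab and Khachiyan [13]) *There is a polynomial $r$ such that every feasible rational instance of* (SDF) *of bit size $L$ has a solution with $|y_l|\le2^{2^{r(L)}}$ for all $l$.*

**LEMMA 2.4.** *In the Turing model,* (SDF) *reduces to* (SF). *Moreover, from a rational instance of* (SF), *one can compute a polynomially bounded integer $r\ge1$ such that, if the instance is feasible, some $\hat y$ satisfies*
$$\max_l|\hat y_l|\le1,\qquad \sum_l\hat y_lA_l\succeq\gamma I,\qquad\text{where }\gamma:=2^{-2^r}.\tag{3}$$

*Proof.* For (3), apply Theorem 2.3(ii) to $\sum_l y_lA_l\succeq I$ and rescale.

By Theorem 2.3(i), the first assertion follows if (SDF) reduces to (HF). Take $r\ge 1$ from Theorem 2.3(ii). Consider the following homogeneous system in $z,y,s_1,\dots,s_r$, where $s_0:=z/2$ and $j=1,\dots,r$:
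$$s_rB_0+\sum_ly_lB_l\succeq0,\qquad z\pm y_l\ge0,\qquad z-s_j\ge0,\qquad\begin{bmatrix}z&s_{j-1}\\s_{j-1}&s_j\end{bmatrix}\succeq0.$$
If $z=0$, then all variables vanish. If $z=1$, then $s_r\ge2^{-2^r}$, and $y/s_r$ solves (SDF). Conversely, a solution $y'$ of (SDF) obeying the bound in Theorem 2.3(ii) gives the solution $z=1$, $s_j=2^{-2^j}$, $y=s_ry'$. Hence (SDF) is feasible exactly when the subspace of block diagonal matrices formed by the left-hand sides contains a nonzero positive semidefinite matrix. □

### 2.2. Upper bounds

**PROPOSITION 2.5.** *In the Turing model,* (OPT) *and* (VOL) *reduce to* (SDF). *In the real number model,* (OPT) *reduces to* (HF).

*Proof.* For $\mathcal E_i=\mathcal E(Q_i,c_i)$, define $G_i\in\mathbb S^{n+1}$ by $[x;1]^TG_i[x;1]=(x-c_i)^TQ_i(x-c_i)-1$. Let $\mathcal M$ be the set of sums $\sum_iX_i$ with last diagonal entry one, where $X_i\succeq0$ and $G_i\bullet X_i\le0$.

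By [17, Proposition 3], each such $X_i$ is a sum of matrices $ww^T$ with $w^TG_iw\le0$. Since $Q_i\succ0$, each $w$ is a multiple of $[x;1]$ for some $x\in\mathcal E_i$. Thus $\mathcal M$ consists of the expectations of $[x;1][x;1]^T$ under finitely supported distributions on $\bigcup_i\mathcal E_i$.

The determinant of such an expectation equals that of the covariance matrix $\Sigma$. If $\mathcal E(Q,c)\supseteq\mathcal S$, then $Q\bullet\Sigma\le1$, so $n^n\det\Sigma\le1/\det Q$. Together with Theorem 2.1, this gives
$$v(\mathcal S)=n^n\max_{M\in\mathcal M}\det M.$$
It also shows that a covering ellipsoid $\mathcal E(Q,c)$ is optimal if and only if
$$M(Q,c):=\begin{bmatrix}(nQ)^{-1}+cc^T&c\\c^T&1\end{bmatrix}\in\mathcal M.$$

Each containment $\mathcal E_i\subseteq\mathcal E(Q,c)$ is a linear matrix inequality in one variable [20, Proposition 2.7]. A rational lower bound on the determinant of $M\succeq0$ is expressible by rational linear matrix inequalities of polynomial size [3, Lectures 3 and 4]. This proves the first assertion.

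In the real number model, the containments can be tested beforehand in polynomial time [20, section 2.2]. It remains to decide whether the equations $\sum_iX_i=s_0M(Q,c)$ and $G_i\bullet X_i+s_i=0$ have a solution with $X_i\succeq0$, $s_i\ge0$, and $s_0>0$. The only such solution with $s_0=0$ is zero, so this is an instance of (HF). □

## 3. Three ellipsoids

For $m=3$, the matrix unknowns in (1) can be eliminated in favor of one point on the unit circle.

**THEOREM 3.1.** *Let $Q\succ0$ and $\mathcal E_i=\mathcal E(Q_i)$, $i=1,2,3$. Put $R_i:=Q_i-Q$ and $G_{ij}:=R_iQ^{-1}R_j$. Then $\mathcal E(Q)=\mathrm{MVCE}(\mathcal S)$ if and only if $R_1,R_2,R_3\succeq0$ and*
$$G(\omega):=\begin{bmatrix}G_{11}&G_{12}&\omega G_{13}\\G_{21}&G_{22}&G_{23}\\\bar\omega G_{31}&G_{32}&G_{33}\end{bmatrix}\succeq0\quad\text{for all }\omega\in\mathbb C\text{ with }|\omega|=1.\tag{4}$$

*Proof.* The conditions $R_i\succeq0$ express containment, so assume that they hold. Let $J:=[R_1\ R_2\ R_3]$ and $G:=G(1)=J^TQ^{-1}J$. Let $\mathcal K_i$ be the cone of positive semidefinite matrices in $\mathbb S^{3n}$ whose $i$th block row and column vanish. The cone $\mathcal K:=\mathcal K_1+\mathcal K_2+\mathcal K_3$ is closed, because positive semidefinite summands are bounded by their sum.

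We first show that (1) is solvable if and only if $G\in\mathcal K$. A solution of (1) gives $G=\sum_iJ^TX_iJ\in\mathcal K$.

Conversely, let $G=\sum_iK_i$ with $K_i\in\mathcal K_i$. Put $P:=Q^{-1/2}J$, and let $P^+$ be its pseudoinverse. Since $0\preceq K_i\preceq P^TP$, the kernel of $P$ lies in that of $K_i$. Hence $\hat X_i:=(P^+)^TK_iP^+$ satisfies $P^T\hat X_iP=K_i$, and $\sum_i\hat X_i=PP^+$. Adding the projector $I-PP^+$ to $\hat X_1$ preserves the first property and makes the sum equal to $I$. The matrices $X_i:=Q^{-1/2}\hat X_iQ^{-1/2}\succeq 0$ then sum to $Q^{-1}$ and satisfy $R_iX_iR_i=0$. So they solve (1).

It remains to show that $G\in\mathcal K$ is equivalent to (4). Suppose that $G=\sum_iK_i$. Only $K_2$ contributes to the blocks $(1,3)$ and $(3,1)$. Therefore $G(\omega)=K_1+UK_2U^*+K_3\succeq0$, where $U:=\operatorname{Diag}(\omega I,I,I)$.

Suppose now that $G\notin\mathcal K$. By separation, there is $H\in\mathbb S^{3n}$ with $G\bullet H<0$ whose three principal $2\times2$ block submatrices are positive semidefinite. Write these submatrices as the Gram matrices of $[P_1\ P_2]$, $[P_2'\ P_3]$, and $[P_3'\ P_1']$, where each factor is a real $2n\times n$ matrix and its subscript names its block.

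Two such factors with the same Gram matrix differ by an orthogonal matrix on the left. After rotating the second pair and then the third, we may assume that $P_2'=P_2$ and $P_3'=P_3$. Then $P_1'=\Omega P_1$ for an orthogonal matrix $\Omega$. Thus $H_{31}=P_3^T\Omega P_1$, while $H_{ij}=P_i^TP_j$ whenever $\{i,j\}\ne\{1,3\}$.

Write $\Omega=\sum_k\omega_k\xi_k\xi_k^*$, where $|\omega_k|=1$ and the $\xi_k$ form an orthonormal basis of $\mathbb C^{2n}$. Let $h^k\in\mathbb C^{3n}$ have blocks $h^k_i:=P_i^T\xi_k$. Then
$$H_{31}=\sum_k\omega_kh_3^k(h_1^k)^*,\qquad H_{ij}=\sum_kh_i^k(h_j^k)^*\quad\text{for }\{i,j\}\ne\{1,3\}.$$
Consequently, $0>G\bullet H=\sum_k(h^k)^*G(\omega_k)h^k$, and (4) fails. □

**COROLLARY 3.2.** (OPT$_3$) *is solvable in polynomial time in both models.*

*Proof.* The conditions $R_i\succeq0$ are tested by Gaussian elimination. By continuity, it suffices to test (4) at $\omega=(1+\mathrm i\tau)^2/(1+\tau^2)$ for all $\tau\in\mathbb R$.

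The Hermitian matrix $(1+\tau^2)G(\omega)$ has entries of degree at most two in $\tau$. It is positive semidefinite if and only if all coefficients of $\lambda\mapsto\det(\lambda I+(1+\tau^2)G(\omega))$ are nonnegative. These coefficients are real polynomials in $\tau$ of degree at most $6n$, and they can be computed by interpolation. Nonnegativity of a univariate polynomial on $\mathbb R$ is decided in polynomial time, in both models, by square-free factorization and real root counting [2]. □

*Remark 1.* Let $Q=I$ and $R_i=r_ir_i^T$ with unit vectors $r_i$, and put $x_{ij}:=(r_i^Tr_j)^2$. Then (4) becomes
$$x_{12}+x_{13}+x_{23}+2\sqrt{x_{12}x_{13}x_{23}}\le1.$$
Apart from the treatment of a degenerate boundary case, this is the condition of [6].

## 4. Four ellipsoids

In this section, we work in the Turing model. The reduction passes through the following *diagonal sandwich problem*.

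- **(DS)** Given $F_-,F_+\in\mathbb S^N$, is there a diagonal matrix $D$ with $F_-\preceq D\preceq F_+$?

For a diagonal matrix $T$, let $V_1:=[I;0]$, $V_2:=[0;I]$, $V_3:=[I;I]$, and $V_4:=[I;T]$. For symmetric $X_1,\dots,X_4$, define
$$\Lambda(X_1,\dots,X_4):=\sum_{i=1}^4V_iX_iV_i^T=\begin{bmatrix}X_1+X_3+X_4&X_3+X_4T\\X_3+TX_4&X_2+X_3+TX_4T\end{bmatrix}.\tag{5}$$

**LEMMA 4.1.** (DS) *reduces to* (OPT$_4$).

*Proof.* Take $T:=\operatorname{Diag}(1,4,\dots,N^2)$. If $\Lambda(X_1,\dots,X_4)=0$, then $X_4T=-X_3=TX_4$. Hence $X_4$ is a diagonal matrix $D$, and it determines $X_1,X_2,X_3$. Put
$$C_0:=\Lambda(0,0,T^{1/2}F_+T^{1/2},-F_-),\qquad\lambda:=1+|C_0|+N^4(|F_-|+|F_+|),$$
and let $C:=C_0+\lambda I\succ0$. The symmetric solutions of $\Lambda(X_1,\dots,X_4)=C$ are exactly
$$X_1=\lambda I+(T-I)D,\quad X_2=\lambda I+(T-T^2)D,\quad X_3=T^{1/2}(F_+-D)T^{1/2},\quad X_4=D-F_-,$$
with $D$ diagonal. If $X_3,X_4\succeq0$, then $|D_{jj}|\le|F_-|+|F_+|$, so $X_1,X_2\succeq0$ as well. Thus (2) is feasible if and only if (DS) is. □

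We next simulate a general linear matrix inequality by (DS), at the cost of a loss that is quadratic in the variables. We begin with coefficient matrices that are differences of two rank-one matrices.

**LEMMA 4.2.** *Let $K\in\mathbb S^q$ and $a_j,b_j\in\mathbb R^q$, $j=1,\dots,h$, be rational. Put $Z_j:=a_ja_j^T-b_jb_j^T$ and $P_j:=a_ja_j^T+b_jb_j^T$, and suppose that $K+\sum_jP_j\succ0$. One can construct in polynomial time an instance of* (DS) *with the following properties.*

(i) *If it is feasible, then $K+\sum_jx_jZ_j\succeq0$ for some $x$.*

(ii) *It is feasible if $K+\sum_jx_jZ_j\succeq4\sum_jx_j^2P_j$ for some $x$ with all $|x_j|\le1/4$.*

*Proof.* Let $U$ have rows $a_1^T,b_1^T,\dots,a_h^T,b_h^T$. Put $F_-:=U(K+U^TU)^{-1}U^T-I$, and let $F_+$ be block diagonal with $h$ blocks $\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$. Write $D=\operatorname{Diag}(d_1,d_1',\dots,d_h,d_h')$. By a Schur complement, $D\succeq F_-$ is equivalent to
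$$\begin{bmatrix}K+U^TU&U^T\\U&I+D\end{bmatrix}\succeq0.\tag{6}$$

(i) Multiplying (6) by $[I;-U]$ on the right and by its transpose on the left gives $K+U^TDU\succeq0$. Evaluating the $j$th block of $F_+-D$ at $(1,1)$ gives $d_j'\le-d_j$. Hence $x_j:=d_j$ works.

(ii) Put $d_j:=x_j-x_j^2$ and $d_j':=-x_j-x_j^2$. The $j$th block of $F_+-D$ has positive diagonal and determinant $x_j^4$, so $D\preceq F_+$.

For $d\in\{d_j,d_j'\}$, we have $|d|\le\frac54|x_j|\le\frac5{16}$. Therefore $I+D\succ0$ and
$$1-\frac1{1+d}=d-\frac{d^2}{1+d}\ge d-3x_j^2.$$
The Schur complement of $I+D$ in (6) thus satisfies
$$K+U^T\big(I-(I+D)^{-1}\big)U\succeq K+\sum_jx_jZ_j-4\sum_jx_j^2P_j\succeq0.\qquad\square$$

**LEMMA 4.3.** *Let $B(y)=B_0+\sum_{l\ge1}y_lB_l$ have rational coefficients in $\mathbb S^q$. For $l\ge1$, let $\Pi_l$ be the diagonal $0$–$1$ matrix marking the nonzero rows of $B_l$. Suppose that $B_0\succ-\frac12I$ and $\sum_{l\ge1}\Pi_l\succeq I$, and put*
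$$\Theta:=22q\max_{l\ge1}(1+|B_l|^2).$$
*One can construct in polynomial time an instance of* (DS) *with the following properties.*

(i) *If it is feasible, then $B(y)\succeq0$ for some $y$.*

(ii) *It is feasible if $B(y)\succeq\Theta\sum_ly_l^2\Pi_l$ for some $y$ with all $|y_l|\le1/\Theta$.*

*Proof.* For $l\ge1$, let $\mathcal A_l$ be the set of triples $\alpha=(l,k,\sigma_\alpha)$, where $k$ indexes a nonzero row of $B_l$ and $\sigma_\alpha=\pm1$. With $e_k$ the $k$th unit vector, put $c_\alpha:=(e_k+\sigma_\alpha B_le_k)/2$. Then
$$\sum_{\alpha\in\mathcal A_l}\sigma_\alpha c_\alpha c_\alpha^T=B_l,\qquad\sum_{\alpha\in\mathcal A_l}c_\alpha c_\alpha^T=\tfrac12(\Pi_l+B_l^2).\tag{7}$$

Enlarge $\mathbb R^q$ by a new unit vector $g_\alpha$ for each $\alpha$, and put $K:=\operatorname{Diag}(B_0,0)$. Let $g_l^\pm$ be the sum of the $g_\alpha$ with $\alpha\in\mathcal A_l$ and $\sigma_\alpha=\pm1$. We apply Lemma 4.2 with the following pairs $(a,b)$ for each $l$:

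- $(c_\alpha,g_\alpha)$ for $\alpha\in\mathcal A_l$, with variable $x_\alpha$;
- $(g_l^+,g_l^-)$, with variable $y_l$;
- $(g_\alpha+g_\beta,\,g_\alpha-g_\beta)$ for each two-element subset $\{\alpha,\beta\}\subseteq\mathcal A_l$ with $\sigma_\alpha=\sigma_\beta$, with variable $x_{\alpha\beta}$.

All resulting matrices $Z_j$ and $P_j$ are block diagonal, with a main block of order $q$ and one block for each $\mathcal A_l$. By (7), $K+\sum_jP_j\succeq\operatorname{Diag}(B_0+\frac12I,\,I)\succ0$, as Lemma 4.2 requires.

(i) In $K+\sum_jx_jZ_j$, the diagonal entry at $\alpha\in\mathcal A_l$ is $\sigma_\alpha y_l-x_\alpha$, and the main block is $B_0+\sum_\alpha x_\alpha c_\alpha c_\alpha^T$. If the matrix is positive semidefinite, then $x_\alpha\le\sigma_\alpha y_l$. Now (7) gives $B(y)\succeq0$.

(ii) Put $\theta:=22q$, $x_\alpha:=\sigma_\alpha y_l-\theta y_l^2$, and $x_{\alpha\beta}:=-\sigma_\alpha y_l/2$. Then $|x_\alpha|\le2|y_l|$, and all variables have absolute value at most $1/4$.

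On the block of $\mathcal A_l$, the matrix $K+\sum_jx_jZ_j$ equals $\theta y_l^2I$. On the same block, the three kinds of pairs contribute at most $4y_l^2I$, $qy_l^2I$, and $\frac q2y_l^2I$ to $\sum_jx_j^2P_j$. Since $16+6q\le\theta$, the inequality in Lemma 4.2(ii) holds there.

On the main block, the difference of the two sides of that inequality is at least
$$B(y)-\frac{\theta+16}2\sum_ly_l^2(\Pi_l+B_l^2)\succeq B(y)-\Theta\sum_ly_l^2\Pi_l\succeq0,$$
where we used $B_l^2\preceq|B_l|^2\Pi_l$. □

The quadratic loss does no harm to a strictly feasible homogeneous inequality, because its solutions can be scaled down. To exclude the zero solution, we need a doubly exponentially small margin. A chain of squarings produces this margin and also tolerates the loss.

**THEOREM 4.4.** *In the Turing model, for every fixed $m\ge4$, the problems* (OPT$_m$), (VOL$_m$), (OPT), (VOL), (DS), *and* (SDF) *are equivalent.*

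*Proof.* Repeating an ellipsoid reduces (OPT$_4$) to (OPT$_m$). The latter reduces to (VOL$_m$): test $Q\preceq Q_i$ for all $i$, and take $\nu=1/\det Q$. By Proposition 2.5 and Lemmas 2.4 and 4.1, it remains to reduce (SF) to (DS).

Take $r$ and $\gamma$ as in (3), and let $k:=r+\kappa+1$. Let $B(y,s_0,\dots,s_k)$ be block diagonal with blocks
$$\sum_ly_lA_l-s_kI,\qquad s_0-\sigma,\qquad\begin{bmatrix}1&s_{j-1}\\s_{j-1}&s_j\end{bmatrix}\quad(j=1,\dots,k).\tag{8}$$
The number $\Theta$ of Lemma 4.3 does not depend on the constant $\sigma$. We may therefore put $\mu:=4\Theta$ and $\sigma:=1/(4\mu)$. Every row of (8) contains a variable and $\sigma<1/2$, so Lemma 4.3 yields an instance of (DS).

If that instance is feasible, then all blocks in (8) can be made positive semidefinite. This forces $s_0>0$, hence $s_k>0$, and hence $\sum_ly_lA_l\succ0$.

Conversely, let $\hat y$ satisfy (3). Put
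$$s_j:=2^{-2^j}/\mu,\qquad\delta:=\gamma/(2\Theta\kappa),\qquad y:=\delta\hat y.$$
All variables have absolute value at most $1/\Theta$. By Lemma 4.3(ii), it suffices to show that the least eigenvalue of each block is at least $\Theta$ times the sum of the squares of the variables occurring in it.

For the scalar block, $s_0-\sigma=\sigma\ge\sigma/4=\Theta s_0^2$.

For the $j$th $2\times2$ block, write $s:=s_{j-1}$. Then $s_j=\mu s^2\le s$, so $\Theta(s^2+s_j^2)\le\mu s^2/2$. Subtracting $(\mu s^2/2)I$ from the block leaves
$$\begin{bmatrix}1-\mu s^2/2&s\\s&\mu s^2/2\end{bmatrix}\succeq\begin{bmatrix}1/2&s\\s&2s^2\end{bmatrix}\succeq0.$$

For the first block, we need $\delta\gamma-s_k\ge\Theta(\kappa\delta^2+s_k^2)$. We have $\delta\gamma-\Theta\kappa\delta^2=\gamma^2/(\mu\kappa)$, whereas
$$s_k+\Theta s_k^2\le2s_k=\frac{2(\gamma^2)^{2^\kappa}}\mu\le\frac{2\gamma^24^{-\kappa}}\mu\le\frac{\gamma^2}{\mu\kappa}.\qquad\square$$

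*Remark 2.* By [18], a polynomial-time algorithm for (OPT$_4$) would compare numbers given by arithmetic circuits in polynomial time. Problem (DS) also has a geometric meaning. After a large multiple of $I$ is added to $F_\pm$, it asks whether a concentric axis-parallel ellipsoid fits between two given concentric ellipsoids.

## 5. Five ellipsoids and real data

The proof of Theorem 4.4 uses the bound (3), which depends on the bit size. A fifth ellipsoid lets us encode linear equations without any loss, so that no such bound is needed.

**THEOREM 5.1.** *In the real number model, for every fixed $m\ge5$, the problems* (OPT$_m$), (OPT), *and* (HF) *are equivalent.*

*Proof.* By Proposition 2.5, it suffices to reduce (HF) to (2) with $m=5$. Let $X$ be a symmetric matrix indexed by $0,1,\dots,p$ and by the pairs $(a,b)$ with $1\le a,b\le p$. Consider the equations
$$\begin{gathered}X_{0,0}=1,\qquad X_{(a,b),(a,b)}=1,\qquad X_{0,(a,b)}-X_{a,b}=0,\\ \sum_aX_{0,(a,a)}=1,\qquad\sum_{a,b}(A_l)_{ab}X_{0,(a,b)}=0.\end{gathered}\tag{9}$$

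If $X\succeq0$ solves (9), then its block on $1,\dots,p$ solves (HF), and all entries of $X$ lie in $[-1,1]$. Conversely, if $Y$ solves (HF), then the vector $y$ of its entries has Euclidean norm at most one. The direct sum of $Y$ and $\begin{bmatrix}1&y^T\\y&I\end{bmatrix}$ is then a positive semidefinite solution of (9).

Number the equations by $j=1,\dots,h$. Each has the form
$$\varphi_{2j-1}^TX\psi_{2j}-\varphi_{2j}^TX\psi_{2j-1}=\beta_j$$
for suitable vectors, some of which may be zero. Let $\Phi$ and $\Psi$ have rows $\varphi_i^T$ and $\psi_i^T$, and put $V_5:=[\Phi;\Psi]$. Define $V_1,\dots,V_4$ and $\Lambda$ as in (5), now with $T:=\operatorname{Diag}(1,1,2,2,\dots,h,h)$.

For $M\in\mathbb S^{4h}$ with upper right block $M_{12}$, let $\ell_j(M):=(M_{12}-M_{12}^T)_{2j-1,2j}$. Then (9) reads $\ell_j(V_5XV_5^T)=\beta_j$. By (5), every $\ell_j$ vanishes on the range of $\Lambda$.

Conversely, suppose that $\ell_j(M)=0$ for all $j$. Put
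$$(X_4)_{ab}:=\frac{(M_{12}-M_{12}^T)_{ab}}{T_{bb}-T_{aa}}\quad\text{if }T_{aa}\ne T_{bb},$$
and $(X_4)_{ab}:=0$ otherwise. Then $X_4$ and $X_3:=M_{12}-X_4T$ are symmetric. The diagonal blocks of (5) determine $X_1,X_2$ such that $M=\Lambda(X_1,\dots,X_4)$. We have $|X_4|\le|M|$ and $|X_3|\le2h|M|$, and hence $|X_i|\le4h^2|M|$ for all $i$.

Choose $C_0\in\mathbb S^{4h}$ with $\ell_j(C_0)=\beta_j$ for all $j$, and put
$$\lambda:=4h^2(|C_0|+|V_5|^2),\qquad C:=C_0+\lambda\Lambda(I,I,I,I)\succeq C_0+\lambda I\succ0.$$
If (2) holds, then applying each $\ell_j$ shows that $X_5$ solves (9).

If $X\succeq0$ solves (9), then $M:=C_0-V_5XV_5^T$ is annihilated by every $\ell_j$, and $|M|\le|C_0|+|V_5|^2$. So $M=\Lambda(X_1,\dots,X_4)$ with $|X_i|\le\lambda$. The matrices $X_1+\lambda I,\dots,X_4+\lambda I,X$ then solve (2). □

## 6. The optimal volume for three ellipsoids

Corollary 3.2 verifies a proposed optimum, but it does not find one. We now show that the optimal volume for three concentric ellipsoids can encode an arbitrary instance of (HF) to any prescribed accuracy. The idea is to replace the missing ellipsoids by widely separated scales.

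**THEOREM 6.1.** *Given $A_1,\dots,A_\kappa\in\mathbb S^p$ and $\epsilon\in(0,1]$, one can compute three ellipsoids $\mathcal E(Q_i)$ and numbers $\nu_0>0$ and $\rho\in(0,1/6]$ with the following properties. The number of arithmetic operations is polynomial in $p$ and $\kappa$.*

(i) *If* (HF) *is feasible, then $v(\mathcal S)\le\nu_0/(1-2\rho)$.*

(ii) *If $v(\mathcal S)\le\nu_0/(1-3\rho)$, then some $Y\succeq-\epsilon I$ satisfies $|I\bullet Y-1|\le\epsilon$ and $|A_l\bullet Y|\le\epsilon$ for all $l$.*

*Proof.* Put $A_0:=I$, $\beta_0:=1$, and $\beta_l:=0$ for $l\ge1$. We use $N:=p^2+p+\kappa+1$ labels: $ab$ and $a*$ for $1\le a,b\le p$, and $l$ for $0\le l\le\kappa$. Let $n:=2N$, and name the unit vectors of $\mathbb R^n$ by $e_j$ and $f_j$, where $j$ runs over the labels. Define
$$z_a:=\sum_b(e_{ab}+f_{ba})+f_{a*},\qquad u:=\sum_{a,b}e_{ab}+\sum_ae_{a*},\qquad w_l:=2\sum_{a,b}(A_l)_{ab}f_{ab}+f_l.$$
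Let $Z$ and $W$ have columns $z_a$ and $w_l$. Let the columns of $R$ be all $f_{ab}$ and all $e_j$ other than $e_{1*}$. Modulo the columns of $R$, the vectors $z_a,u,w_l$ equal $f_{a*},e_{1*},f_l$. So $\Gamma_0:=[Z\ u\ W\ R]$ is square and nonsingular.

Call $H\in\mathbb S^n$ *paired* if $H=\sum_jd_j(e_jf_j^T+f_je_j^T)$ for some numbers $d_j$. A paired matrix satisfies
$$\begin{gathered}z_a^THz_b=d_{ab}+d_{ba},\qquad u^THw_l=A_l\bullet Z^THZ,\\ u^THz_a=d_{a*}+\sum_bd_{ba},\qquad u^THu=0.\end{gathered}\tag{10}$$

Put
$$\Delta:=|\Gamma_0|^2\Big(1+\max_{0\le l\le\kappa}|A_l|\Big),\qquad\mu:=2\Delta^2/\epsilon,\qquad t:=10n\mu\Delta/\epsilon.$$
Let $\Gamma_1:=[Z\ \ tu\ \ W\ \ t^{-1}R]$. Order the labels, and let $\Gamma_2$ be the diagonal matrix that multiplies $e_j$ by $t^k$ and $f_j$ by $t^{-k}$ when $j$ is the $k$th label. Let $\Gamma_3:=\Gamma_2^{-1}$.

Index rows and columns by the columns of $\Gamma_0$, and let $E$ have ones in positions $(u,w_0)$ and $(w_0,u)$ and zeros elsewhere. Put $K_1:=\operatorname{Diag}(\epsilon I_p,\mu I_{n-p})-tE$ and $K_2:=K_3:=\mu I$. Finally, let
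$$S_i(H):=\Gamma_i^TH\Gamma_i+K_i,\qquad C:=\sum_{i=1}^3\Gamma_i\Gamma_i^T.$$

*Claim 1. If* (HF) *is feasible, then some $H$ satisfies $|H|\le\Delta$, $C\bullet H=1$, and $S_i(H)\succeq0$ for all $i$.*

Given a solution $Y$, take the paired matrix with $d_{ab}=Y_{ab}/2$, $d_{a*}=-\sum_bd_{ba}$, and $d_l=0$. Its entries are at most $p=|A_0|$ in absolute value. Hence $|H|$ and $|\Gamma_0^TH\Gamma_0|$ are at most $\Delta$. For $i=2,3$, we have $S_i(H)=H+\mu I\succeq0$.

By (10), all entries of $\Gamma_1^TH\Gamma_1-tE$ that carry a positive power of $t$ vanish. So $|\Gamma_1^TH\Gamma_1-tE|\le\Delta$, and
$$S_1(H)=\begin{bmatrix}Y+\epsilon I&P\\P^T&P'+\mu I\end{bmatrix}\quad\text{with }|P|,|P'|\le\Delta.$$
This matrix is positive semidefinite because $\mu-\Delta\ge\Delta^2/\epsilon$.

The diagonal of $H$ vanishes, and so does that of $\Gamma_1^TH\Gamma_1$ outside the block $Y$. Thus $C\bullet H=I\bullet Y=1$, which proves Claim 1.

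*Claim 2. If $C\bullet H\le6$ and $S_i(H)\succeq0$ for all $i$, then $Y:=Z^THZ$ has the properties in* (ii).

The leading block of $S_1(H)$ gives $Y\succeq-\epsilon I$. The traces of the $S_i(H)$ sum to at most $6+3n\mu\le4n\mu$, and this number bounds all their entries in absolute value. The entries of $\Gamma_2^TH\Gamma_2$ and $\Gamma_3^TH\Gamma_3$ are therefore bounded by $5n\mu$.

In one of these two matrices, any given entry of $H$ outside the positions $(e_j,f_j)$ and $(f_j,e_j)$ is multiplied by at least $t$. So $H$ differs from a paired matrix by at most $5n\mu/t=\epsilon/(2\Delta)$ in each entry. By (10),
$$|A_l\bullet Y-u^THw_l|\le\frac\epsilon{2\Delta}\big(|A_l||Z|^2+|u||w_l|\big)\le\frac\epsilon2.$$
The entry of $S_1(H)$ in position $(u,w_l)$ is $t(u^THw_l-\beta_l)$, so $|u^THw_l-\beta_l|\le\epsilon/2$. This proves Claim 2.

We now define the ellipsoids. Put $L_i:=\Gamma_i^{-T}K_i\Gamma_i^{-1}$ and $\sigma:=|C|(\Delta+\sum_i|L_i|)\ge1$, and let
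$$\rho:=1/(6\sigma^2),\qquad Q_i:=C^{-1}+\rho L_i,\qquad\nu_0:=\det C.$$
Since $\rho\sigma\le1/6$, each $Q_i$ is positive definite. A matrix $Q=C^{-1}-\rho H$ satisfies $Q\preceq Q_i$ if and only if $S_i(H)\succeq0$. If $Q\succ0$ and $h_1,\dots,h_n$ are the eigenvalues of $C^{1/2}HC^{1/2}$, then
$$\log\det(CQ)=\sum_j\log(1-\rho h_j),\qquad\sum_jh_j=C\bullet H.$$

For (i), take $H$ from Claim 1. Then $\sum_jh_j^2\le\sigma^2$, so $Q\succ0$ and $\mathcal E(Q)\supseteq\mathcal S$. The inequality $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$ gives $\log\det(CQ)\ge-\rho-\rho^2\sigma^2\ge-2\rho$. Hence $\det(CQ)\ge1-2\rho$.

For (ii), let $\mathcal E(Q)=\mathrm{MVCE}(\mathcal S)$ and $H:=(C^{-1}-Q)/\rho$. Then
$$-\rho\,C\bullet H\ge\log\det(CQ)\ge\log(1-3\rho)\ge-6\rho,$$
and Claim 2 applies. □

**COROLLARY 6.2.** *A rational instance of* (SDF) *of bit size $L$ can be transformed into an equivalent instance of* (VOL$_3$) *by a number of unit-cost operations that is polynomial in $L$.*

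*Proof.* By Lemma 2.4, we may start from (SF). Compute $\gamma$ by $r$ squarings, and apply Theorem 6.1 with $\epsilon:=\gamma/(1+\kappa+\sum_{l\ge1}|A_l|)$. Put $\nu:=\nu_0/(1-3\rho)$.

If (SF) is infeasible, then (HF) is feasible, and $v(\mathcal S)\le\nu_0/(1-2\rho)<\nu$.

If (SF) is feasible, take $\hat y$ from (3). A matrix $Y$ as in Theorem 6.1(ii) would give
$$\gamma\le\Big(\sum_l\hat y_lA_l\Big)\bullet(Y+\epsilon I)\le\epsilon\Big(\kappa+\sum_{l\ge1}|A_l|\Big)<\gamma.$$
So no such $Y$ exists, and $v(\mathcal S)>\nu$. □

*Remark 3.* The two cases above are distinguished by an upper estimate of the optimal volume within a factor $1+\rho/3$. Since $\rho$ is obtained from the input by polynomially many arithmetic operations, $\log\log(1/\rho)$ is polynomially bounded in $L$. Suppose that the optimal volume for three concentric ellipsoids could be approximated to relative error $\delta$ in a number of operations polynomial in $n$ and $\log\log(1/\delta)$. Then (SDF) could be decided in polynomially many unit-cost operations.

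For two concentric ellipsoids, such an algorithm exists. Simultaneous diagonalization and Lemma 2.2 give
$$v(\mathcal S)=\det(Q_1^{-1}+Q_2^{-1})\prod_j\max\{\lambda_j,1-\lambda_j\},$$
where the $\lambda_j\in(0,1)$ are the roots of $\det\big(Q_1^{-1}-\lambda(Q_1^{-1}+Q_2^{-1})\big)$. Renegar's algorithm [16] approximates these roots within the stated operation count.

## 7. Concluding remarks

Fixing the number of ellipsoids does not play the role that fixing the number of constraints plays in semidefinite programming. For concentric ellipsoids with rational data, optimality can be verified in polynomial time up to $m=3$. From $m=4$ on, it can be verified in polynomial time if and only if semidefinite feasibility is in P. Our results do not determine whether the latter holds. They also concern exact or very accurate solutions, so they are consistent with the approximation guarantees of [19, 20].

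Three questions remain. We do not know whether (VOL$_3$) is equivalent to (SDF) in the Turing model, or whether four ellipsoids suffice in Theorem 5.1. Finally, Theorem 3.1 uses the common center, and we leave open the complexity of (OPT) for three ellipsoids with distinct centers.
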